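# Optimization over Time with Multiplicities: list scheduling for matroid intersections and an asymptotic approximability threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial problem over time, an activated element $a$ stays active for $\tau_a$ consecutive time points, and the active elements must always form a feasible set. Adjiashvili, Bosio and Weismantel showed that, for independence systems, this extension loses at most a factor $1.691\ldots$ in approximability when elements can be repeated at will. This paper studies the case in which they cannot.

Our main result is a list scheduling theorem for the intersection of $k$ loopless matroids. Let $\Delta$ be the largest duration, and let $L$ be the largest ratio between the total duration of a set and its rank in one of the matroids. We show how to activate every element exactly once within $k(L+2\Delta)$ time units, in polynomial time. This gives a $3k$-approximation of the shortest time window, and extends the $O(k)$ bounds for coloring matroid intersections from unit to arbitrary durations.

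We then answer two questions of Adjiashvili, Bosio and Weismantel. The first concerns upper bounds on the number of activations. For independence systems with a polynomially solvable static problem and a fixed set of durations $d_1<\dots<d_m$, the approximability threshold for long time windows is $1/(1-e^{-1/h})$ unless P = NP, where $h=\sum_i(d_i-d_{i-1})/d_i$ and $d_0=0$. This value is unbounded over all duration sets. For $k$ matroids, in contrast, we obtain a factor that tends to $k$ as the durations become short relative to the window. The second question concerns a single matroid with unlimited repetitions, which we prove APX-hard already for forests.

## 1 Introduction

Repeating one good static solution is an effective way to optimize over time. It is no longer available when each task has to be performed only once, or when the demand for a good is limited. Elements of very different durations must then be interleaved. This paper determines the cost of doing so for general independence systems over long time windows. It also shows that under matroid constraints the cost can be bounded independently of the durations.

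We use the model of [1]. Write $[n]=\{1,\dots,n\}$. An *independence system* (IS) is a pair $(A,\mathcal X)$, where $\mathcal X$ is a nonempty family of subsets of the finite set $A$ that is closed under taking subsets. Each $a\in A$ has a *duration* $\tau_a\in\mathbb N_+$. We put $\tau(X)=\sum_{a\in X}\tau_a$ and $\Delta=\max_a\tau_a$. For $T\ge\Delta$, a *solution over time* in the window $[T]$ is a sequence $(S_1,\dots,S_T)$ such that

1) every $S_t$ belongs to $\mathcal X$, and

2) for every $a\in A$, the set $\{t:a\in S_t\}$ can be partitioned into intervals of length $\tau_a$, called the *activations* of $a$.

Given weights $w_a\ge0$, *linear maximization over time* asks to maximize $\sum_t w(S_t)$. Thus an activation of $a$ earns the *profit* $p_a=\tau_aw_a$. In the *bounded problem*, $a$ may be activated at most $u_a\in\mathbb N_+$ times. In *window minimization*, every element must be activated exactly once, and $T$ is to be minimized. Numbers are encoded in binary, matroids are given by independence oracles, and all our algorithms are deterministic.

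A *$k$-matchoid* is given by loopless matroids $M_i$ on sets $A_i\subseteq A$, with rank functions $r_i$, such that each element lies in at least one and at most $k$ of the sets $A_i$. A set $S$ is feasible if $S\cap A_i$ is independent in $M_i$ for all $i$. Examples are intersections of $k$ matroids and matchings in hypergraphs with edges of size at most $k$. Define the *loads*

$$L_i=\max_{\emptyset\ne X\subseteq A_i}\frac{\tau(X)}{r_i(X)},\qquad L=\max_iL_i .$$

A window in which all elements are activated has length at least $\max\{L,\Delta\}$, even if activations could be interrupted. Our main result is that this lower bound is accurate up to a factor $O(k)$.

**Theorem 1.** *Given a $k$-matchoid with arbitrary durations, one can compute in polynomial time a solution over time that activates every element exactly once, and in which the activation of $a$ ends no later than*

$$\tau_a+\sum_{i:\,a\in A_i}(L_i+2\Delta-\tau_a)\;\le\;k(L+2\Delta).$$

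**Corollary 1.** *Window minimization on $k$-matchoids admits a polynomial time $3k$-approximation algorithm.*

The coefficient of $L$ is nearly optimal. Let $q=k-1$ be a prime power, and take $N$ unit-duration copies of each point of an affine plane of order $q$. Each of the $k$ parallel classes of lines defines a partition matroid of load $qN$. Any two elements conflict, so the shortest window has length $q^2N=(k-1)L$, while $\Delta=1$.

As an application, suppose that each job needs one resource from each of $k$ pools, such as a worker, a machine and a tool. Each job accepts only certain members of each pool. Resources may be reassigned, but a job may not be interrupted. Each pool defines a transversal matroid, so Corollary 1 applies to the makespan.

We turn to the bounded problem. It is asked in [1] whether the factor 2 known for the binary knapsack extends to it, or whether it is hard to approximate. For a set $D$ of durations $d_1<\dots<d_m$, with $d_0=0$, let

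$$h(D)=\sum_{i=1}^m\frac{d_i-d_{i-1}}{d_i},\qquad\text{and let}\qquad \rho(x)=\frac1{1-e^{-1/x}} .$$

One has $1\le h(D)\le1+\ln(d_m/d_1)$ and $x<\rho(x)<x+1$. Moreover, $h([\Delta])$ is the harmonic number $H_\Delta$.

**Theorem 2.** *Suppose that linear maximization on an IS admits a polynomial time $\beta$-approximation algorithm. Let $D$ be the set of durations and $h=h(D)$. Then the bounded problem can be approximated in polynomial time within*

$$\min\Big\{\rho\Big(\frac{\beta hT}{T-\Delta+1}\Big),\;1+2\beta h\Big\}.$$

**Theorem 3.** *Let $D\subset\mathbb N_+$ be finite and nonempty, and let $\epsilon>0$. For every sufficiently large fixed common multiple $T$ of the members of $D$, it is NP-hard to approximate the bounded problem with duration set $D$ within $\rho(h(D))-\epsilon$. This holds even if all $u_a=1$ and the IS belongs to a class on which linear maximization is in P.*

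For $\beta=1$ the two theorems match as $T$ grows, for every duration set. The threshold is $e/(e-1)$ for $D=\{1\}$, which is the case of maximum coverage. It is $2.055\ldots$ for $D=\{1,2\}$, so the factor 2 is already out of reach for these two durations. For $D=[\Delta]$ it is $\ln\Delta+O(1)$. Hence no constant factor is possible in general unless P = NP.

Theorem 1 lets us avoid this logarithmic loss on matchoids.

**Theorem 4.** *Let $0<\epsilon<1$. If $\Delta\le\epsilon T/(k(k+2))$, the bounded problem on a $k$-matchoid admits a $k/(1-\epsilon)$-approximation algorithm whose running time is polynomial in the input size and $1/\epsilon$. For arbitrary durations it admits a polynomial time $O(k\log(k+1))$-approximation algorithm.*

A factor linear in $k$ is unavoidable unless NP $\subseteq$ BPP, already for the static problem [17]. For one matroid, Theorem 4 gives almost optimal solutions when the durations are short. Our last result shows that this assumption cannot be dropped. It also settles the question of [1] whether matroid optimization over time has a PTAS.

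**Theorem 5.** *Linear maximization over time is APX-hard on graphic matroids, even if $T=35$ and all durations belong to $\{3,8,9\}$.*

Section 2 discusses earlier work. Section 3 presents the algorithms, with three technical claims deferred to Appendix B. Section 4 lists open questions. The hardness results are proved in Appendix A.

## 2 Related Work

Adjiashvili, Bosio and Weismantel [1] turn a static $\beta$-approximation into a $1.691\ldots\beta$-approximation over time when repetitions are unlimited. Their subsequent paper with Zenklusen [2] also considers elements that can be used only once, and obtains a constant factor for a single matroid.

The scheme behind Theorem 1 goes back to Graham [12]: start any job that can be started, and bound the time for which a job can be blocked. Garey and Graham [11] extended the guarantee to several resource constraints. The blocking argument applies directly to partition matroids, but it fails for general matroids, as explained in Section 3.1.

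For one matroid and unit durations, the shortest window has length $\lceil L\rceil$ by Edmonds' partition theorem [8]. Van den Heuvel and Thomassé [14] proved that for arbitrary durations a *cyclic* window of length $\lceil L\rceil$ suffices. Cutting the cycle gives an ordinary window of length at most $\lceil L\rceil+\Delta-1$. For $k=1$, the existence statement in Theorem 1 is therefore known in a sharper form.

For several matroids and unit durations, window minimization is the problem of coloring a matroid intersection. Aharoni and Berger [3] proved the bound $2\lceil L\rceil$ for two matroids, and Aharoni, Berger, Guo and Kotlar [4] proved $(2k-1)\lceil L\rceil$ for $k$ matroids. Both proofs are topological. The recent paper [20] gives a polynomial time list coloring algorithm for matroid intersections. It accepts a greedy step only after a matroid union test shows that the remaining elements can still be accommodated. We take from there the idea of guarding greedy steps by a separate test in each matroid.

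Applying a coloring result to each class of similar durations loses a factor $O(\log\Delta)$. The contribution of Theorem 1 is to remove this factor. We are not aware of an earlier bound of the form $O(L+\Delta)$, even for two general matroids.

Several other tools are borrowed. Protecting elements by a chain of flats appears in the online contention resolution schemes of Feldman, Svensson and Zenklusen [10]. The rounding in Theorem 4 adapts the iterative refinement of Linhares, Olver, Swamy and Zenklusen [18]. The algorithm of Theorem 2 is a density greedy algorithm as used for budgeted coverage [15]. Theorem 3 combines Feige's partition systems [9] with the multilayered label cover construction of Dinur, Guruswami, Khot and Regev [7].

## 3 Results

We write $\operatorname{cl}$ for matroid closure and $r(X\mid C)=r(X\cup C)-r(C)$. This quantity is submodular in $X$ and nonincreasing in $C$. It drops by at most one when an element is added to $C$. We use the fact that submodular functions can be minimized in polynomial time, and that consequently one can find optimal vertices of linear programs with matroid rank constraints [13]. In particular, the loads $L_i$ can be computed in polynomial time.

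### 3.1 List scheduling for matchoids

Plain list scheduling can block an element for much longer than $L$. Consider a graph consisting of an edge $a$ and $m$ paths of length two between its ends, all with unit durations. The load is less than 2. But if other constraints cause the paths to be activated one after the other, then $a$ is spanned by active edges for $m$ time units. Our algorithm prevents this by detecting endangered flats and giving them priority.

*Proof of Theorem 1.* Let $n=|A|$. We work in continuous time, where an element started at time $s$ runs during $[s,s+\tau_a)$. We will see that all start times are integers. Let $U$ denote the set of elements not yet started.

**The state of a matroid.** Fix one of the matroids, with ground set $E$, rank function $r$ and load $L_i$. For $t\ge0$, let $R_t$ be the set of running elements of $E$ whose residual time exceeds $t$. Thus $R_0$ is the set of all running elements of $E$.

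For this matroid the algorithm maintains a chain of flats $\emptyset=F_0\subsetneq\dots\subsetneq F_m=E$, initially with $m=1$. We call $Y=F_j\setminus F_{j-1}$ a *layer* and $F=F_{j-1}$ its *floor*. The *rank* of the layer is $r(Y\mid F)$. An element $a\in Y$ is *blocked* if

$$a\in\operatorname{cl}(F\cup R_0).$$

Every $a\in E$, started or not, also has a *budget* $b_a$. It equals $L_i$ minus the time for which $a$ has been blocked in this matroid so far, and it may become negative.

For a layer $Y$ with floor $F$, define

$$C_t=F\cup\{a\in Y:b_a\le t\}\cup R_t\qquad(t\ge0),$$

and define the *slack* of $X\subseteq Y$ by

$$\sigma(X)=\int_0^\infty r(X\mid C_t)\,dt-\tau(X\cap U). \tag{1}$$

The integrand is a step function with $O(n)$ steps that vanishes for $t\ge L_i$. So $\sigma$ is a submodular function that can be evaluated in polynomial time.

The matroid is *safe* if $\sigma(X)\ge-\Delta$ for every subset $X$ of every layer. Initially $\sigma(X)=L_i\,r(X)-\tau(X)\ge0$, so all matroids are safe.

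**Splits and moves.** For $X\subseteq Y$ let $\overline X=\operatorname{cl}(F\cup X)\setminus F\subseteq Y$. The integral in (1) is the same for $X$ and $\overline X$, and hence

$$\sigma(\overline X)\le\sigma(X). \tag{2}$$

A *split at $X$* inserts the flat $F\cup\overline X$ into the chain. It is *legal* if $X\neq\emptyset$, $\overline X\ne Y$ and $\sigma(X)\le0$.

**Claim 1.** *A legal split keeps a safe matroid safe.*

The schedule is built by two kinds of *moves*, which leave the chains unchanged.

- Start$(a)$ starts an element $a\in U$ that is blocked in none of its matroids.
- Wait$(\delta)$ lets $\delta>0$ time units pass, where $\delta$ is at most $\Delta/n$ and at most the residual time of every running element.

**Claim 2.** *Let $Y$ be a layer of any of the matroids. A move does not decrease $\sigma(Y)$, and it decreases $\sigma(X)$ by at most $\Delta$ for each $X\subseteq Y$.*

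Both claims are proved in Appendix B. The algorithm is as follows.

**Algorithm 1** Guarded List Scheduling

Requires: A $k$-matchoid with durations
Output: A start time for every element

```
1: while U is nonempty do
2:    if, in some matroid, an element a with b_a ≤ 0 lies in a
         layer of rank at least 2 then
3:       split at {a}
4:    else
5:       if some a in U is blocked in none of its matroids then
            propose Start(a)
6:       else propose Wait(δ), where δ is the minimum of Δ/n, the
            residual times, and the positive budgets of blocked elements
7:       if the proposed move leaves all matroids safe then perform it
8:       else discard the move, and split at a set X whose slack
            it would have pushed below −Δ
```

**All matroids stay safe.** By Claim 1 it suffices to show that every split is legal. In line 3 we have $a\in C_t$ for all $t\ge0$, so $\sigma(\{a\})\le0$. Also $\overline{\{a\}}\ne Y$, because the layer has rank at least two.

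In line 8, let $\sigma'$ be the slack after the discarded move, so that $\sigma'(X)<-\Delta$. Claim 2 gives $\sigma(X)<0$, and in particular $X\ne\emptyset$. If $\overline X=Y$, then (2) and Claim 2 would give

$$\sigma'(X)\ge\sigma'(Y)\ge\sigma(Y)\ge-\Delta,$$

a contradiction. So this split is legal as well.

**Feasibility and running time.** When an element is started, it is not spanned by the running elements in any of its matroids. Hence the running set is always feasible.

Floors only grow, so a blocked element can become unblocked only when an activation ends. The algorithm waits only when every element of $U$ is blocked in some matroid. Elements therefore start only at time 0 or at the end of an activation, and all start times are integers.

Some element runs during every Wait move, since otherwise nothing would be blocked. The total time is thus at most $n\Delta$, and at most $n^2$ Wait moves have $\delta=\Delta/n$. Every other Wait move ends an activation or brings a positive budget to zero, which happens at most $n+kn$ times. There are $n$ Start moves and at most $kn$ splits. Lines 7 and 8 require one submodular minimization per layer. All times and budgets are multiples of $1/n!$ and at most $n\Delta$ in absolute value. The running time is therefore polynomial.

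**Blocking time.** Fix $a\in A_i$. We show that, before it is started, $a$ is blocked in $M_i$ for a total time of at most

$$L_i+2\Delta-\tau_a. \tag{3}$$

This is clear unless $b_a$ reaches zero while $a\in U$, say at time $\theta$. By the choice of $\delta$, this happens at the end of a Wait move. Before the next move, lines 2 and 3 place $a$ in a layer $Y$ of rank one. This layer and its floor $F$ never change afterwards.

Let $Y^*$ be the set $Y\cap U$ at this moment. Since $F\cup\{a\}\subseteq C_t$, we have $r(Y\mid C_t)=0$ for all $t\ge 0$. Safety then gives

$$\tau(Y^*)\le\Delta .$$

All elements started before this moment finish by time $\theta+\Delta$. Consider a time from $\theta+\Delta$ on at which no element of $Y^*$ runs. Let $R$ be the set of running elements of $A_i$, and let $x_1,\dots,x_s$ be the elements of $R\setminus F$ in the order in which they were started.

Each $x_j$ lies outside $F\cup Y$. When it was started, its floor contained $F\cup Y$, and $x_1,\dots,x_{j-1}$ were running. As it was not blocked, we have $x_j\notin\operatorname{cl}(F\cup Y\cup\{x_1,\dots,x_{j-1}\})$. Consequently

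$$r(F\cup Y\cup R)=r(F)+1+s>r(F\cup R).$$

Since $Y\subseteq\operatorname{cl}(F\cup\{a\})$, the element $a$ is not blocked at this time. After time $\theta$ and before its start, $a$ is therefore blocked for at most $\Delta+\tau(Y^*\setminus\{a\})\le2\Delta-\tau_a$ time units. This proves (3).

During every Wait move before its start, $a$ is blocked in at least one of its matroids. Summing (3) over these matroids bounds its start time, and the theorem follows. □

### 3.2 The bounded problem on independence systems

A *block* is a pair $(S,d)$ with $S\in\mathcal X$, $d\in D$ and $\tau_a\le d$ for all $a\in S$. It occupies $d$ consecutive time points and activates each element of $S$ once, at the first of them. Its *density* is $p(S)/d$. An element $a$ is *exhausted* once it has been activated $u_a$ times.

**Algorithm 2** Densest Block

Requires: A $\beta$-approximation for linear maximization on the IS
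Output: A solution of the bounded problem

```
1: start with the empty sequence of blocks
2: for each d in D, compute a β-approximate maximum profit feasible set
      among the non-exhausted elements of duration at most d
3: let (S,d) be the densest of the resulting blocks
4: if p(S) = 0 then return the sequence
5: if (S,d) does not fit into the remaining time then
      return the better of the sequence and the single block (S,d)
6: append copies of (S,d) until an element becomes exhausted
      or no further copy fits
7: if an element became exhausted then go to 2, else go to 5
```

*Proof of Theorem 2.* Line 2 is implemented by giving weight zero to the excluded elements and removing them from the set returned. It is executed at most $|A|+1$ times, and the number of copies in line 6 can be computed directly. The running time is thus polynomial.

Consider any moment at which a copy of a block of density $\mu$ is about to be appended, or at which the algorithm stops with such a block. Let $G$ be the profit of the current sequence. Let $S'\in\mathcal X$ contain no exhausted element, and let $\pi_i$ be the profit of its elements of duration at most $d_i$. By lines 2 and 3 we have $\pi_i\le\beta\mu d_i$. With the conventions $\pi_0=0$ and $1/d_{m+1}=0$,

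$$w(S')=\sum_{i=1}^m\frac{\pi_i-\pi_{i-1}}{d_i}=\sum_{i=1}^m\pi_i\Big(\frac1{d_i}-\frac1{d_{i+1}}\Big)\le\beta\mu\sum_{i=1}^m\frac{d_i-d_{i-1}}{d_i}=\beta\mu h .$$

An optimal solution earns at most $G$ from the exhausted elements. At each time point it earns at most $\beta\mu h$ from the others. Hence

$$\mathrm{Opt}\le G+\beta hT\mu. \tag{4}$$

If the algorithm stops in line 4, then (4) shows that its solution is optimal. Otherwise the final sequence has length at least $T-\Delta+1$. By (4), appending a block of length $d$ multiplies $\mathrm{Opt}-G$ by at most $1-d/(\beta hT)\le e^{-d/(\beta hT)}$. The final sequence therefore has profit at least

$$\big(1-e^{-(T-\Delta+1)/(\beta hT)}\big)\,\mathrm{Opt},$$

which is the first guarantee.

For the second, let $\mu$ be the smallest density of a chosen block, including the one that does not fit. These blocks have total length greater than $T$, so the returned value satisfies $\mathrm{Alg}\ge\mu T/2$. Now (4) gives $\mathrm{Opt}\le(1+2\beta h)\,\mathrm{Alg}$. □

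### 3.3 The bounded problem on matchoids

For a $k$-matchoid and $\lambda>0$, consider the linear program

$$\mathrm{LP}(\lambda)=\max\Big\{\sum_aw_ay_a:\ 0\le y_a\le\tau_a\ \text{for all }a,\quad y(X)\le\lambda\,r_i(X)\ \text{for all }i\text{ and }X\subseteq A_i\Big\}.$$

The following claim is proved in Appendix B.

**Claim 3.** *If all durations are at most $P$, one can find in polynomial time a set $J\subseteq A$ with $p(J)\ge\mathrm{LP}(\lambda)$ such that every matroid, restricted to $J$, has load at most $\lambda+kP$.*

*Proof of Theorem 4.* Let $P=\epsilon T/(k(k+2))\ge\Delta$. We may assume $u_a\le T/\tau_a$. Group the $u_a$ potential activations of $a$ into bundles of $\lfloor P/\tau_a\rfloor$ activations, the last bundle possibly being smaller. This creates at most $2T/P+1$ bundles.

Replace $a$, in each of its matroids, by one parallel copy per bundle. The copy has weight $w_a$, and its duration is the total duration of the bundle, which is at most $P$. Parallel copies are never active together. So a solution that activates each copy at most once yields a solution of the bounded problem with the same value.

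Take an optimal solution of the bounded problem, and distribute the active time of each element among its copies. This gives a feasible point of $\mathrm{LP}(T)$ for the new instance. Scaling it down to $\lambda=(1-\epsilon)T/k$ shows that

$$\mathrm{LP}(\lambda)\ge\frac{1-\epsilon}{k}\,\mathrm{Opt}.$$

Apply Claim 3, and schedule the set $J$ by Theorem 1. All activations end by time $k(\lambda+kP+2P)=T$, which proves the first statement.

For arbitrary durations, call an element short if its duration is at most $T/(2k(k+2))$, and long otherwise. On the short elements we have just obtained the factor $2k$. The durations of the long elements satisfy $h\le1+\ln(2k(k+2))$, and the static greedy algorithm gives $\beta=k$ [16]. So Theorem 2 yields the factor $1+2kh$ on them. The better of the two solutions is within $2k+1+2kh=O(k\log(k+1))$ of the optimum. □

## 4 Conclusion and Future Work

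Limiting repetitions changes the approximability of optimization over time. For general independence systems, the constant loss of [1] becomes logarithmic in the largest duration, and we determined its exact value for long windows. For matchoids the loss can be bounded in terms of $k$ alone, because each matroid can be managed so that it blocks no waiting element for much longer than its load. Three questions remain open.

**The additive term.** Can the bound in Theorem 1 be improved to $kL+O(\Delta)$? Plain list scheduling achieves this for partition matroids.

**Short windows.** When $T$ is comparable to $\Delta$, we have not determined the threshold of the bounded problem.

**A single matroid.** Theorem 5 excludes a PTAS unless P = NP, but its hardness factor is small. The best approximation factor remains unknown, with or without multiplicity bounds.

# Appendices

## A Complexity proofs

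*Proof of Theorem 3.* A label cover instance consists of a bipartite graph $(V,W,\mathcal E)$, alphabets $\Sigma_V$ and $\Sigma_W$, and maps $\pi_e:\Sigma_V\to\Sigma_W$ for $e\in\mathcal E$. An assignment of symbols to the vertices satisfies the edge $e=vw$ if $\pi_e$ maps the symbol of $v$ to that of $w$. For every $\eta>0$ there are fixed alphabets for which it is NP-hard to distinguish satisfiable instances from those in which every assignment satisfies at most an $\eta$ fraction of the edges [6, 19].

Fix a common multiple $T\ge2$ of the members of $D$, and take $\eta=T^{-3}$. Write $h=h(D)$ and $c_i=(d_i-d_{i-1})/d_i$.

**Construction.** Let $Q=\mathcal E^{T-1}$, and let $\Phi=\Sigma_V^{T-1}$ be the set of *labels*. Let $t\in[T]$, let $\varphi\in\Phi$, and let $q=(e_1,\dots,e_{T-1})\in Q$ with $e_j=v_jw_j$. Define

$$\mathrm{view}_t(q)=(w_1,\dots,w_{t-1},v_t,\dots,v_{T-1}),$$

$$\mathrm{ans}_t(q,\varphi)=\big(\pi_{e_1}(\varphi_1),\dots,\pi_{e_{t-1}}(\varphi_{t-1}),\varphi_t,\dots,\varphi_{T-1}\big).$$

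The ground set consists of all triples $(q,i,\omega)$ with $q\in Q$, $i\in[m]$ and $\omega\in[T/d_i]^{\Phi}$. Such an element has duration $d_i$ and may be activated once. For fixed $q$ and $i$, the elements share a total profit of $c_i$ equally. The total profit of all elements is $h|Q|$. Put

$$S(q,\varphi,t)=\{(q,i,\omega):\ i\in[m],\ \omega_\varphi=\lceil t/d_i\rceil\}.$$

A *configuration* consists of an index $t\in[T]$, a function $f$ from $t$-views to $t$-answers, and labels $\varphi(q)$ for some of the tuples $q$. It must satisfy $\mathrm{ans}_t(q,\varphi(q))=f(\mathrm{view}_t(q))$ for each labeled $q$. A set is feasible if, for some configuration, it is contained in the union of the sets $S(q,\varphi(q),t)$ over the labeled $q$.

The construction has polynomial size. To maximize a linear function, discard the elements of negative weight and enumerate $t$. For fixed $t$ the problem decomposes over the views. For each view, enumerate its constantly many answers, and for each $q$ with this view choose the best compatible label, if there is one. So linear maximization is in P.

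**Completeness.** A satisfying assignment gives each $q$ the label $\varphi(q)$ formed by the symbols of $v_1,\dots,v_{T-1}$. These labels belong to a configuration for every $t$. Let $S_t=\bigcup_qS(q,\varphi(q),t)$. The element $(q,i,\omega)$ is active exactly at the $d_i$ consecutive time points $t$ with $\lceil t/d_i\rceil=\omega_{\varphi(q)}$. Every element is thus activated once, and the value is $h|Q|$.

**Soundness.** Suppose that no assignment satisfies more than an $\eta$ fraction of the edges, and consider any solution over time. For each time point $s$, fix a configuration $(t_s,f_s,\varphi_s)$ that witnesses feasibility. Call $q$ *bad* if it receives the same label at two time points $s,s'$ with $t_s<t_{s'}$.

Fix such a pair $s,s'$, put $j=t_s$, and fix all coordinates of $q$ except $e_j$. The $j$-th coordinate of $f_s(\mathrm{view}_{t_s}(q))$ then depends only on $v_j$. The $j$-th coordinate of $f_{s'}(\mathrm{view}_{t_{s'}}(q))$ depends only on $w_j$. Together they form an assignment, and it satisfies $e_j$ whenever $\varphi_s(q)=\varphi_{s'}(q)$. A union bound over the pairs shows that at most a $T^2\eta=1/T$ fraction of the tuples is bad.

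Now fix a tuple $q$ that is not bad. A *run* is a maximal interval of time points at which $q$ has one and the same label. Let $N_i$ be the number of runs of length at least $d_i$, and put $z_i=d_i/T$ and $x_i=z_iN_i\le1$. Since the runs are disjoint,

$$\sum_ic_ix_i=\frac1T\sum_i(d_i-d_{i-1})N_i\le1. \tag{5}$$

Choose $\omega$ uniformly at random. An activation of $(q,i,\omega)$ is of one of two kinds.

- It lies within a run, necessarily of length at least $d_i$. As $q$ is not bad, the label $\varphi$ of the run determines the index $t_s$, and hence prescribes a single value for $\omega_\varphi$. Different coordinates of $\omega$ are independent. So this case has probability at most $1-(1-z_i)^{N_i}$.
- It contains two consecutive time points at which $q$ has different labels. Each such pair prescribes two coordinates of $\omega$. So this case has probability at most $Tz_i^2\le\Delta^2/T$.

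From $1-z\ge e^{-z}(1-z^2)$ for $z\in[0,1]$ we obtain

$$(1-z_i)^{N_i}\ge e^{-x_i}(1-x_iz_i)\ge e^{-x_i}-\Delta/T.$$

By concavity and (5), the profit earned from the elements of $q$ is at most

$$\sum_ic_i\Big(1-e^{-x_i}+\frac{2\Delta^2}T\Big)\le h\Big(1-e^{-1/h}+\frac{2\Delta^2}T\Big).$$

A bad tuple contributes at most $h$. The value of the solution is therefore at most $h|Q|\,(1-e^{-1/h}+3\Delta^2/T)$. The ratio between the values in the two cases tends to $\rho(h)$ as $T$ grows. □

*Proof of Theorem 5.* We reduce from maximum independent set in cubic graphs, which is APX-hard [5]. Let $G=(V,E)$ be cubic, with $n$ vertices, $m=3n/2$ edges and independence number $\alpha(G)\ge n/4$. Construct a multigraph on the nodes $\{o\}\cup V\cup E$ with the following edges, and set $T=35$.

| Edge | Duration | Profit per activation |
|---|---|---|
| spoke $ov$, for $v\in V$ | 8 | 20 |
| spoke $oe$, for $e\in E$ | 9 | 20 |
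| light edge $ov$, for $v\in V$ | 3 | 1 |
| light edge $ev$, for $v\in e\in E$ | 9 | 1 |

The spokes $ov$ and $oe$ can be activated at most four and three times, respectively. Let $B=20(4n+3m)+m$. We show that the best forest over time has value $B+\alpha(G)$.

Let $I$ be an independent set of $G$. For $v\in I$, keep the spoke $ov$ active on $\{1,\dots,32\}$ and the light edge $ov$ on $\{33,34,35\}$. For $v\notin I$, keep the spoke active at all time points except $9$, $18$ and $27$.

Assign each $e\in E$ to an endpoint $v\notin I$, and give the edges assigned to the same vertex distinct numbers $j\in[3]$. Activate the light edge $ev$ on $\{9j-8,\dots,9j\}$, and keep the spoke $oe$ active except on $\{9j-8,\dots,9j-1\}$. All durations are respected. At any time point, each active light edge has an end of degree one, and the spokes form a star. We obtain a forest over time of value $B+|I|$.

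Conversely, take any forest over time. Call a node of $V\cup E$ *full* if its spoke has the maximum number of activations. The light edges at such a node, full or not, have at most $11+3\cdot3=20$ activations in total. Discard all light activations at nodes of $V\cup E$ that are not full. The original value is at most $20(4n+3m)$ plus the number of remaining light activations.

Let $x_v$ and $z_{ev}$ count the remaining activations of the light edges $ov$ and $ev$. The edges within a set of $j+1$ nodes have total active time at most $35j$. For $e=vv'$, consider the node sets $\{o,v\}$, $\{o,v,e\}$ and $\{o,v,v',e\}$. Whenever their nodes other than $o$ are full, they give, respectively,

$$32+3x_v\le35,\qquad 59+3x_v+9z_{ev}\le70,\qquad 91+9z_{ev}+9z_{ev'}\le105 .$$

Variables at nodes that are not full are zero. In all cases, therefore,

$$x_v\le1,\qquad x_v+z_{ev}\le1,\qquad z_{ev}+z_{ev'}\le1.$$

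Let $I=\{v:x_v=1\}$, and let $m_I$ be the number of edges of $G$ inside $I$. The original value is at most $B+|I|-m_I$. Deleting one end of each of these $m_I$ edges from $I$ leaves an independent set of size at least $|I|-m_I$.

Hence a solution of value $B+s$ yields an independent set of size at least $s$ in polynomial time. Since $B=171.5\,n\le686\,\alpha(G)$, this is an L-reduction. □

## B Proofs of the claims

**Claim 1.** *A legal split keeps a safe matroid safe.*

*Proof.* The split replaces the layer $Y$ by $\overline X$ and $Y\setminus\overline X$, and does not affect the other layers. In the lower layer $\overline X$, the sets $C_t$ can only shrink, so no slack decreases. In the upper layer, $C_t$ is replaced by $C_t\cup\overline X$. For $X'\subseteq Y\setminus\overline X$ we have

$$r(X'\mid C_t\cup\overline X)=r(X'\cup\overline X\mid C_t)-r(\overline X\mid C_t).$$

The new slack of $X'$ is thus $\sigma(X'\cup\overline X)-\sigma(\overline X)$. This is at least $-\Delta$, because $\sigma(\overline X)\le\sigma(X)\le0$ by (2). □

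**Claim 2.** *Let $Y$ be a layer of any of the matroids. A move does not decrease $\sigma(Y)$, and it decreases $\sigma(X)$ by at most $\Delta$ for each $X\subseteq Y$.*

*Proof.* Let $F$ be the floor of $Y$, and consider first Start$(a)$. If $a$ is outside the ground set of the matroid, or if $a\in F$, nothing changes. Otherwise $a$ is added to $C_t$ for all $t<\tau_a$, and there are two cases.

- The element $a$ lies in a layer above $Y$. Since it is not blocked, $a\notin\operatorname{cl}(F\cup Y\cup R_0)$. Adding it raises both $r(X\cup C_t)$ and $r(C_t)$ by one, so $\sigma(X)$ is unchanged.
- The element $a$ lies in $Y$. The integral in (1) drops by at most $\tau_a\le\Delta$. The term $\tau(X\cap U)$ does not increase, and for $X=Y$ it drops by exactly $\tau_a$.

Consider now Wait$(\delta)$. Let $Z=Y\cap\operatorname{cl}(F\cup R_0)$ be the set of blocked elements of $Y$. In terms of the data before the move, $C_t$ is replaced by

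$$C'_t=F\cup\{a\in Y:b_a\le t\}\cup\{a\in Z:b_a\le t+\delta\}\cup R_{t+\delta}.$$

An element $a$ can belong to $C'_t\setminus C_t$ only if $t<b_a\le t+\delta$. Hence $\sigma(X)$ drops by at most

$$\int_0^\infty|C'_t\setminus C_t|\,dt\le n\delta\le\Delta.$$

It remains to treat $X=Y$. Let $K_t=C_t\cup R_0$. Then $C'_t\subseteq\operatorname{cl}(K_t)\cap C_{t+\delta}$ and $K_t\cup C_{t+\delta}=K_{t+\delta}$. Submodularity gives

$$r(C'_t)\le r(C_{t+\delta})+r(K_t)-r(K_{t+\delta}).$$

Moreover, $Y\cup C'_t=Y\cup C_{t+\delta}$ and $Y\cup K_t=Y\cup K_{t+\delta}$. Therefore

$$r(Y\mid C'_t)\ge r(Y\mid C_{t+\delta})+r(Y\mid K_t)-r(Y\mid K_{t+\delta}).$$

All terms vanish for $t\ge L_i$. Integrating over $t\ge0$ yields

$$\int_0^\infty r(Y\mid C'_t)\,dt\ge\int_\delta^\infty r(Y\mid C_t)\,dt+\int_0^\delta r(Y\mid K_t)\,dt .$$

Every residual time is at least $\delta$, so $K_t=C_t$ for $t<\delta$. The right-hand side thus equals $\int_0^\infty r(Y\mid C_t)\,dt$. As $U$ is unchanged, $\sigma(Y)$ does not decrease. □

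**Claim 3.** *If all durations are at most $P$, one can find in polynomial time a set $J\subseteq A$ with $p(J)\ge\mathrm{LP}(\lambda)$ such that every matroid, restricted to $J$, has load at most $\lambda+kP$.*

*Proof.* We maintain a family of matroids, initially the $M_i$, with every element in at most $k$ of them. Each member $N$ imposes the constraints $y(X)\le\lambda r_N(X)$. Repeat the following steps.

1. Compute an optimal vertex $y$ of the current program. Delete all elements with $y_a=0$, and permanently fix all variables with $y_a=\tau_a$. If no unfixed variable remains, return the set $J$ of fixed elements.

2. While some member $N$ has a nonempty proper subset $S$ of its ground set with $y(S)=\lambda r_N(S)$, replace $N$ by the restriction $N|S$ and the contraction $N/S$.

3. Remove from the family a matroid that contains between $1$ and $k$ unfixed elements.

In step 2 the point $y$ stays feasible, because $S$ is tight. The new constraints imply the old ones, since

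$$r_{N|S}(X\cap S)+r_{N/S}(X\setminus S)\le r_N(X). \tag{6}$$

So $y$ remains a vertex. After step 2, each matroid has at most one nonempty tight set.

Suppose that $f\ge1$ variables are unfixed. They lie strictly between their bounds, so at least $f$ matroids must contain an unfixed element. There are at most $kf$ incidences between unfixed elements and matroids. Hence step 3 is possible.

The optimal value never decreases, so $p(J)\ge\mathrm{LP}(\lambda)$. There are at most $k|A|$ replacements and at most $k|A|$ removals, and tight sets can be found by submodular minimization. The running time is therefore polynomial.

Finally, let $N$ be a matroid that was removed in step 3 or that survives to the end. At that moment $y$ was positive on its ground set and satisfied its constraints, so $N$ has no loops. Afterwards at most $k$ of its variables changed, each by at most $P$. Every nonempty subset $X\subseteq J$ of its ground set thus satisfies

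$$\tau(X)\le\lambda r_N(X)+kP\le(\lambda+kP)\,r_N(X).$$

By (6), these inequalities carry over to the original matroids. □
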